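# A First-Derivative Proof of the Existence Criterion for a Non-global Solution of the Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

Williamson [1990] gave necessary and sufficient conditions for a quadratic to have a local, non-global minimizer on a disk, assuming that the Hessian has distinct eigenvalues and that the linear term is orthogonal to neither eigenvector. We give a short proof of this criterion. Minimizing over parallel slices of the trust region leaves a function of one variable whose derivative has the sign of the residual in the secular equation, and the first derivative test completes the proof. No second-order optimality conditions are used. One inequality in the original statement must be made strict, as we show by an example. The argument applies in every dimension $n\ge2$, provided the linear term is neither orthogonal nor parallel to the chosen eigenvector of the smallest eigenvalue.

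## 1 Introduction

We study the local minimizers of

**Problem UTR:**

$$
\begin{aligned}
&\text{minimize} && q(s)=g^Ts+\tfrac12 s^THs\\
&\text{subject to} && \|s\|\le\Delta ,
\end{aligned}
$$

where $g\in\mathbb R^n$, $n\ge2$, $H$ is symmetric, $\Delta>0$, and the norm is Euclidean. A *non-global solution* is a local minimizer that is not a global minimizer. Let $\Lambda_1\le\dots\le\Lambda_n$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_1,\dots,v_n$, and put $c_i=v_i^Tg$. The secular function is

$$
\varphi(\mu)=\|(H+\mu I)^{-1}g\|^2=\sum_{i=1}^n\frac{c_i^2}{(\Lambda_i+\mu)^2}.
$$

When $n=2$, $\Lambda_1<\Lambda_2$ and $c_1c_2\ne0$, Theorem 6.7 of Williamson [1990] decides whether a non-global solution exists from the sign of $\Lambda_1$ and one value of $\varphi$. It also brackets the multiplier of that solution. We prove this result, with one boundary case corrected, as Theorem 4.2.

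### 1.1 Background

Williamson quotes necessary conditions from Dennis, Martínez and Williamson [1991] and then locates the roots of $\varphi(\mu)=\Delta^2$. The main difficulty is to decide which roots actually give local minimizers.

The literature settles this in three steps, which are summarized in Wang, Song and Xia [2022]. Martínez [1994] translates the second-order optimality conditions into conditions on $\varphi$. For a root in $(-\Lambda_2,-\Lambda_1)$, the necessary condition becomes $\varphi'(\mu)\ge0$ and the sufficient condition becomes $\varphi'(\mu)>0$. He deduces that there is at most one non-global solution. Lucidi, Palagi and Roma [1998] show that its multiplier is positive. Wang and Xia [2020] exclude the remaining case $\varphi'(\mu)=0$.

The last step has since been proved for more general quadratic constraints. Wang, Song and Xia [2021] use the implicit function theorem and third derivatives along feasible curves. Ai, Zhang and Yuan [2024, Lemma 2.12] construct an explicit descent curve, which is the shortest earlier treatment of this step that we know. Both arguments supplement the second-order analysis, and that analysis must still be translated into a statement about $\varphi$.

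### 1.2 Overview of the Proof

We replace the second-order analysis, its translation, and the separate treatment of $\varphi'(\mu)=0$ by one construction. It is a curve $p(\mu)$ on the boundary of the trust region with two properties:

1. The point $p(\mu)$ minimizes $q$ over the whole slice of the trust region that passes through it and is orthogonal to $v_1$.
2. The derivative of $q(p(\mu))$ has the sign of $\varphi(\mu)-\Delta^2$.

Section 2 locates the possible non-global solutions, Section 3 constructs the curve, and Section 4 reads off the criterion. The conclusions of Lemma 2.1 and Theorem 4.1 are known from the work cited above. Our contribution is the proof through Lemma 3.1, which we have not seen elsewhere.

## 2 Preliminaries

Throughout, we assume that

$$
c_1\ne0\qquad\text{and}\qquad b=(c_2,\dots,c_n)^T\ne0. \tag{2.1}
$$

Replacing $v_1$ by $-v_1$ if necessary, we take $c_1>0$. In the eigenvector basis, write $s=(x,y)\in\mathbb R\times\mathbb R^{n-1}$ and $D=\operatorname{diag}(\Lambda_2,\dots,\Lambda_n)$. Then

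$$
q(x,y)=c_1x+\tfrac12\Lambda_1x^2+b^Ty+\tfrac12y^TDy .
$$

For $n=2$, the quantities $y$, $b$ and $D$ are scalars.

The only result we take from optimization theory is the first-order multiplier rule: at a local minimizer $s^*$ of problem UTR there is a multiplier $\mu\ge0$ with

$$
(H+\mu I)s^*=-g,\qquad \mu\,(\Delta^2-\|s^*\|^2)=0. \tag{2.2}
$$

We also use the identity behind the classical analysis of global solutions in Gay [1981] and Sorensen [1982]. If $\psi$ is a quadratic with Hessian $A$ and $\nabla\psi(u)=-\mu u$, then expansion about $u$ gives, for every $w$,

$$
\psi(w)-\psi(u)=\tfrac12(w-u)^T(A+\mu I)(w-u)+\tfrac12\mu\left(\|u\|^2-\|w\|^2\right). \tag{2.3}
$$

Finally, we define the possibly empty open interval

$$
M=\{\mu:\ \max(0,-\Lambda_2)<\mu<-\Lambda_1\}.
$$

**Lemma 2.1** Assume (2.1), with $c_1>0$. If $s^*=(x^*,y^*)$ is a non-global solution with multiplier $\mu$, then $x^*>0$, $\|s^*\|=\Delta$, and $\mu\in M$.

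**Proof** We use (2.3) with $\psi=q$ and $u=s^*$. If $\Lambda_1+\mu\ge0$, then both terms on the right are non-negative for feasible $w$, and $s^*$ is global. Hence $\Lambda_1+\mu<0$, and (2.2) gives $x^*=-c_1/(\Lambda_1+\mu)>0$.

If $\mu=0$, then decreasing $x^*$ slightly preserves feasibility and, by (2.3), lowers $q$. Hence $\mu>0$ and $\|s^*\|=\Delta$.

If $\Lambda_2+\mu\le0$, rotate $s^*$ through a small nonzero angle in the plane of the first two coordinates. This preserves the norm. It also changes the first coordinate, because $x^*>0$ and a line meets a circle at most twice. By (2.3), it lowers $q$. Hence $\Lambda_2+\mu>0$. □

## 3 Reduction of Problem UTR to One Dimension

For $\mu\in M$ the matrix $D+\mu I$ is positive definite, and we put

$$
y(\mu)=-(D+\mu I)^{-1}b .
$$

Since $b\ne0$, the function $\|y(\mu)\|^2=\sum_{i\ge2}c_i^2/(\Lambda_i+\mu)^2$ has a negative derivative on $M$. Thus $J=\{\mu\in M:\|y(\mu)\|<\Delta\}$ is an open interval, possibly empty. On $J$ we define

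$$
x(\mu)=\sqrt{\Delta^2-\|y(\mu)\|^2},\qquad p(\mu)=(x(\mu),y(\mu)),\qquad F(\mu)=q(p(\mu)).
$$

Both $x(\mu)$ and $x'(\mu)$ are positive.

**Lemma 3.1** Assume (2.1), with $c_1>0$.

(i) The non-global solutions are exactly the points $p(\mu^*)$ for which $\mu^*\in J$ is a local minimizer of $F$. The multiplier of such a solution is $\mu^*$.

(ii) For every $\mu\in J$, the derivative $F'(\mu)$ has the same sign as $\varphi(\mu)-\Delta^2$.

**Proof** (i) By Lemma 2.1 and (2.2), a non-global solution with multiplier $\mu^*$ has $\mu^*\in J$ and equals $p(\mu^*)$. Since $p$ is a continuous feasible curve, $\mu^*$ is a local minimizer of $F$. Since $p$ is injective, this also proves the assertion about the multiplier.

For the converse, let $\mu\in J$ and let $(x(\mu),y)$ be feasible, so that $\|y\|\le\|y(\mu)\|$. Apply (2.3) with $\psi=q(x(\mu),\cdot)$, $u=y(\mu)$ and $w=y$. Both terms on the right are non-negative, so

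$$
q(x(\mu),y)\ge F(\mu). \tag{3.1}
$$

Now let $\mu^*$ be a local minimizer of $F$. Because $x'>0$, every feasible $s$ sufficiently near $p(\mu^*)$ has first coordinate $x(\mu)$ for some $\mu$ near $\mu^*$. By (3.1), $q(s)\ge F(\mu)\ge F(\mu^*)$. Hence $p(\mu^*)$ is a local minimizer of problem UTR. It is not global, since changing the sign of its first coordinate lowers $q$ by $2c_1x(\mu^*)$.

(ii) Along the curve we have $b+Dy=-\mu y$ and $xx'+y^Ty'=0$. Therefore

$$
F'=(c_1+\Lambda_1x)\,x'-\mu\,y^Ty'=\bigl(c_1+(\Lambda_1+\mu)x\bigr)\,x' .
$$

Since $x'>0$ and $\Lambda_1+\mu<0$, this has the sign of $c_1/|\Lambda_1+\mu|-x$. That is a difference of two positive numbers, so it has the sign of

$$
\frac{c_1^2}{(\Lambda_1+\mu)^2}-x^2=\varphi(\mu)-\Delta^2 . \qquad\square
$$

## 4 Existence of the Non-global Solution in the Non-degenerate Case

We first state the criterion in a form that does not depend on the dimension.

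**Theorem 4.1** Let $n\ge2$ and assume (2.1). Problem UTR has a non-global solution if and only if $\varphi(\mu)<\Delta^2$ for some $\mu\in M$. In that case the non-global solution is unique, and its multiplier is the point of $M$ at which $\varphi-\Delta^2$ changes sign from negative to positive.

**Proof** If $M$ is empty, Lemma 2.1 gives the result. Otherwise $\varphi$ is strictly convex on $M$, so $\varphi-\Delta^2$ has at most two zeros there. They lie in $J$, because $\|y(\mu)\|^2<\varphi(\mu)$. By Lemma 3.1 and the first derivative test, the non-global solutions correspond one-to-one to the zeros at which the sign changes from negative to positive.

Such a zero must be the right endpoint of the interval $\{\mu\in M:\varphi(\mu)<\Delta^2\}$. Conversely, if this interval is non-empty, then its right endpoint lies in $M$, because $\varphi(\mu)\to\infty$ as $\mu\uparrow-\Lambda_1$. The sign changes there from negative to positive. □

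In two dimensions the infimum of $\varphi$ over $M$ is explicit, which gives Williamson's criterion.

**Theorem 4.2** Let $n=2$, $\Lambda_1<\Lambda_2$ and $c_1c_2\ne0$. Put

$$
\alpha=-\left(\frac{c_1^2}{c_2^2}\right)^{1/3},\qquad
\mu_0=\frac{\alpha\Lambda_2-\Lambda_1}{1-\alpha},\qquad
\mu_l=\max(0,\mu_0),\qquad
\mu_-=-\Lambda_1-\frac{|c_1|}{\Delta}.
$$

Then problem UTR has a non-global solution if and only if

$$
\Lambda_1<0\qquad\text{and}\qquad\|(H+\mu_lI)^{-1}g\|<\Delta . \tag{4.1}
$$

In that case the non-global solution is unique, and its multiplier $\mu^*$ satisfies

$$
-\Lambda_2<\mu_l<\mu^*<\mu_-<-\Lambda_1 .
$$

**Proof** On $(-\Lambda_2,-\Lambda_1)$ the function $\varphi$ is strictly convex and tends to infinity at both ends. The equation $\varphi'(\mu)=0$ reduces to $\Lambda_1+\mu=\alpha(\Lambda_2+\mu)$. Hence $\mu_0$ lies in this interval, and $\varphi$ decreases up to $\mu_0$ and increases after it.

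The interval $M$ is non-empty exactly when $\Lambda_1<0$, and then $\inf_M\varphi=\varphi(\mu_l)$. Theorem 4.1 now gives the criterion (4.1) and uniqueness.

A sign change from negative to positive can occur only to the right of $\mu_0$. As $\mu^*>0$, we obtain $\mu^*>\mu_l$. Finally, $c_1^2/(\Lambda_1+\mu^*)^2<\varphi(\mu^*)=\Delta^2$ and $\Lambda_1+\mu^*<0$ give $\mu^*<\mu_-$. □

### 4.1 The Boundary Case

Williamson states the cases $\mu_0\ge0$ and $\mu_0<0$ separately, with the bracket $\mu^*\in[\mu_l,\mu_-]$. For $\mu_0\ge0$ her condition is (4.1). For $\mu_0<0$ it is $\Lambda_1<0$ and $\|H^{-1}g\|\le\Delta$. Theorem 4.2 therefore contains all of her assertions except the claim of existence when $\mu_0<0$, $\Lambda_1<0$ and $\|H^{-1}g\|=\Delta$.

In that case Theorem 4.2 shows that no non-global solution exists. This agrees with the positivity of the multiplier proved by Lucidi, Palagi and Roma [1998], and it can be checked directly on an example.

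**Example:**

$$
H=\operatorname{diag}(-3,4),\qquad g=(12,12)^T,\qquad\Delta=5 .
$$

Here $\mu_0=-\tfrac12$ and $\|H^{-1}g\|=5$, so the condition with the weak inequality holds. Since $\varphi$ is strictly increasing on $[0,3)$, the only feasible point satisfying (2.2) with $0\le\mu<-\Lambda_1$ is $(4,-3)$, with $\mu=0$. This point is not a local minimizer: for small $\varepsilon>0$, the point $(4-\varepsilon,-3)$ is feasible and

$$
q(4-\varepsilon,-3)=q(4,-3)-\tfrac32\varepsilon^2 .
$$

## 5 Concluding Remarks

We have derived the existence criterion, uniqueness, and the bounds on the multiplier from the multiplier rule, the identity (2.3), and calculus in one variable. Necessity and sufficiency come from the same computation, Lemma 3.1(ii). A double root of $\varphi(\mu)=\Delta^2$, which the second-order conditions cannot decide, needs no separate argument: $F'$ is positive on both sides of it, so it does not give a minimizer. The degenerate cases excluded by (2.1) lie outside the theorem considered here. In two dimensions they are treated in Section 6.2 of Williamson [1990].
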